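# Newton-PGSS with Even Inner Counts and a Fixed Shift Ratio: Uniform Convergence Regions and the Critical Hölder Exponent 1/3

Claude

*Autonomous unpublished manuscript*

The preconditioned generalized shift-splitting (PGSS) iteration solves a linear saddle point system for all positive shifts $\alpha,\beta$. We prove a nonlinear counterpart. If the ratio $\beta/\alpha$ is fixed and each Newton step uses an even number of inner steps, then the Newton-PGSS method and its modified version converge on a region that depends neither on $\alpha$ nor on these numbers. Two inner steps suffice. The Jacobian is assumed to have a positive definite leading block and a full-rank constraint block, and to satisfy a Hölder condition with exponent $p$. We give a local radius and a semilocal criterion, both optimal for Newton-PGSS up to constant factors in the worst case. The semilocal criterion is stated in terms of the distance of the Jacobian to instability, and it can be made independent of the norm of the Jacobian exactly when $p\ge 1/3$. For a fixed odd number of inner steps, a neighborhood valid for all $\alpha$ need not exist.

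## 1. Introduction

We consider the nonlinear system
$$F(x)=0, \tag{1}$$
where $F$ is continuously differentiable on an open set $\mathbb D\subset\mathbb R^{n+m}$ and
$$F'(x)=\begin{pmatrix}A(x)&B(x)\\-B(x)^T&0\end{pmatrix}. \tag{2}$$
Throughout, $A(x)\in\mathbb R^{n\times n}$ has a positive definite symmetric part and $B(x)\in\mathbb R^{n\times m}$ has full column rank. Incompressible flow and equality-constrained problems lead to systems of this form.

For large systems, the Newton equation is usually solved only approximately, by an inner iteration [1]. Shift-splitting iterations [2] and their two-parameter versions for saddle point matrices [3, 4] are natural inner solvers, because they converge for all positive shifts. Xiao, Wu, and Zhang [5] used PGSS in this role. They gave local and semilocal theorems for the resulting Newton-PGSS method under Hölder conditions, and a local theorem for a modified method [5, Theorems 2, 4, and 6]. These theorems assume that the inner iteration matrix has norm less than one and that the inner counts exceed a threshold determined by this norm.

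Related results have the same form. The theorems for Newton-HSS methods [6–8] and the semilocal theorems for general inexact Newton methods [9–11] are expressed through a bound below one on the inner contraction factor or on the forcing term. The classical theory of Newton-iterative methods [12] gives local convergence for any fixed inner count, in a neighborhood that depends on the splitting. For a fixed number of PGSS steps, however, the contraction factor tends to one as the shifts tend to zero or to infinity. These results therefore provide no region that works for all sizes of the shifts.

We show that such a region exists for even inner counts, and we determine its worst-case size. Fix $\beta/\alpha$ and use the correspondingly weighted norms of Section 2, which are Euclidean when $\alpha=\beta$. For a Jacobian $J$, put
$$\nu=\min_{\xi\in\mathbb R}\sigma_{\min}(J+\mathrm i\xi I),\qquad \kappa=\frac{\|J\|}{\nu}\ge1. \tag{3}$$
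Thus $\nu$ is the distance of $J$ to instability. Let $K$ and $p\in(0,1]$ be the Hölder constant and exponent of $F'$ on a suitable ball. We prove convergence for every $\alpha>0$ and all positive even inner counts under either of the conditions
$$K\|x_0-x_*\|^p\le c\,\nu\,\kappa^{-1/2}\qquad\bigl(F(x_*)=0,\ J=F'(x_*)\bigr),$$
$$K\|F(x_0)\|^p\le c\,\nu^{1+p}\,\kappa^{-\max\{0,(1-3p)/2\}}\qquad\bigl(J=F'(x_0)\bigr),$$
where $c>0$ depends at most on $p$. Odd counts are also allowed when they are large enough to give a prescribed contraction, as in [5]. Neither power of $\kappa$ can be improved. To our knowledge, the role of parity and the threshold $p=1/3$ are new.

The optimality concerns regions that are uniform in $\alpha$ and in the inner counts. When all inner solves are accurate, the general inexact Newton theorems can give larger regions. The speed of convergence still depends on $\alpha$.

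Sections 2 and 3 describe the iterations and derive the basic estimates. Local and semilocal convergence are proved in Sections 4 and 5, and the modified method is treated in Section 6. Section 7 contains the examples that prove optimality, and Section 8 concludes.

## 2. Preliminaries

*The PGSS Iteration Method.* Let $G$ have the form (2), and let $\Omega=\operatorname{diag}(\alpha I_n,\beta I_m)$ with $\alpha,\beta>0$. For the system $Gd=-f$, the iteration is
$$(\Omega+G)d^{(l+1)}=(\Omega-G)d^{(l)}-2f,\qquad d^{(0)}=0. \tag{4}$$
With $M(G)=(\Omega+G)^{-1}(\Omega-G)$, it gives $d^{(l)}=-(I-M(G)^l)G^{-1}f$.

Put $D=\operatorname{diag}(I_n,\sqrt{\beta/\alpha}\,I_m)$. Replacing $x$ by $Dx$ and $F$ by $D^{-1}F$ preserves (2) and (4), and turns $\Omega$ into $\alpha I$. *All assumptions and results below refer to the system after this scaling*, which depends only on $\beta/\alpha$. Thus $\Omega=\alpha I$, and $\|\cdot\|$ is the Euclidean norm of the scaled system. Since $G+G^T$ is positive semidefinite, $\|M(G)\|\le1$.

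Let $J$ be a fixed matrix of the form (2). The first lemma bounds $\nu$ from below by ellipticity and inf-sup constants, without using $\|J\|$.

**Lemma 1.** *Let $H=(A+A^T)/2$, $\mu=\lambda_{\min}(H)$, $a=\|H^{-1/2}AH^{-1/2}\|\ge1$, and $\sigma^2=\lambda_{\min}(B^TH^{-1}B)$. Then $\nu\ge\min\{\mu/4,\ \sigma^2/(9a^2)\}>0$.*

*Proof.* Suppose that $\nu\le\mu/4$. Choose a real $\xi$ and a complex unit vector $(u,w)$ such that $(f,g)=(J+\mathrm i\xi I)(u,w)$ has norm $\nu$. The real part of its inner product with $(u,w)$ gives $u^*Hu\le\nu$. Hence $\|u\|^2\le1/4$ and $\|w\|^2\ge3/4$. The identity
$$u^*f+g^*w=u^*Au+\mathrm i\xi(\|u\|^2-\|w\|^2)$$
gives $|\xi|\le2(1+a)\nu$. Applying $H^{-1/2}$ to $Bw=f-Au-\mathrm i\xi u$, we obtain
$$\frac{\sqrt3}{2}\sigma\le\frac{\nu}{\sqrt\mu}+a\sqrt\nu+\frac{(1+a)\nu}{\sqrt\mu}\le\frac52a\sqrt\nu.\qquad\square$$

We next pass to a Lyapunov norm. This is a standard device in hypocoercivity; see [13] for its use with Cayley transforms.

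**Lemma 2.** *There is an inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, such that*
$$\|v\|\le|v|\le\sqrt6\,\|v\|,\qquad \langle Jv,v\rangle\ge\frac{\nu}{6}|v|^2 .$$

*Proof.* By a theorem of Wei [14, Theorem 1.3], a matrix with positive semidefinite Hermitian part satisfies $\|e^{-tJ}\|\le e^{\pi/2-\nu t}$ for $t\ge0$, with $\nu$ as in (3). Also $\|e^{-tJ}\|\le1$. Therefore
$$P=I+2\nu\int_0^\infty e^{-tJ^T}e^{-tJ}\,dt$$
satisfies $I\preceq P\preceq(2+\pi)I$ and $PJ+J^TP=J+J^T+2\nu I$. Take $\langle u,v\rangle=v^TPu$. $\square$

Multiplying $F$ and $\alpha$ by the same positive number does not change the iterates. *In the estimates and proofs of Sections 2–6 we therefore normalize $\nu=12$.* The theorems are stated without this normalization. Writing $|\cdot|$ also for the induced matrix norm, we have
$$\langle Jv,v\rangle\ge2|v|^2,\qquad |J|\le30\kappa. \tag{5}$$
From now on, a star denotes the adjoint for $\langle\cdot,\cdot\rangle$. The letter $C$ denotes constants that depend at most on the exponent $p$ or $q$ in use.

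For $|G-J|\le1$, define
$$R(G)=(\alpha I+G)^{-1},\qquad S(G)=4\alpha R(G)^2,\qquad T(G)=M(G)^2=I-GS(G).$$
Since $\langle Gv,v\rangle\ge|v|^2$, we have $|G^{-1}|\le1$, $|R(G)|\le1/(1+\alpha)$, and $|R(G)G|\le1$. For $y=R(G)f$,
$$|f|^2-|M(G)f|^2=4\alpha\langle Gy,y\rangle\ge4\alpha|y|^2,\qquad |f|\le(\alpha+31\kappa)|y|. \tag{6}$$
In particular,
$$|T(G)|\le|M(G)|^2\le1-\frac{4\alpha}{(\alpha+31\kappa)^2}. \tag{7}$$

Write $R,S,T$ for $R(J),S(J),T(J)$, and put $\Lambda=(1+\alpha)^2/(4\alpha)\ge1$. For sequences indexed by $\mathbb Z$, let
$$\|v\|_q=\Bigl(\sum_j|v_j|^q\Bigr)^{1/q},\qquad \Delta_hv_j=v_{j+h}-v_j,\qquad (\mathcal Lv)_j=\sum_{i<j}T^{j-1-i}Sv_i .$$

**Lemma 3.** *For $j\ge0$,*
$$|T^jS|\le\frac{C}{\Lambda+j},\qquad |T^jJ^{-1}|\le C\Bigl(\frac{\Lambda}{\Lambda+j}\Bigr)^{1/2}. \tag{8}$$
*Moreover,*
$$\|\mathcal Lv\|_1\le C\sqrt\kappa\,\|v\|_1,\qquad \|\mathcal L\Delta_1v\|_q\le\frac{C\alpha}{1+\alpha}\|v\|_q\quad(q\ge1), \tag{9}$$
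$$\|\mathcal Lv\|_q\le C\|v\|_q\quad(1<q<2). \tag{10}$$

*Proof.* We use an explicit form of the Sz.-Nagy dilation [15], on the complexified space. For $z=1+\mathrm i\omega$, put
$$W(\omega)=\frac1{2\pi}\bigl[(J-zI)^{-1}+(J^*-\bar zI)^{-1}\bigr].$$
By (5), $W(\omega)$ is positive definite and is $O(\omega^{-2})$. Every rational function $\phi$ that is bounded on $\operatorname{Re}z\ge1$ satisfies
$$\phi(J)=\int_{\mathbb R}\phi(1+\mathrm i\omega)W(\omega)\,d\omega .$$
If $\phi(\infty)=0$, this is Cauchy's formula. Indeed, the second term of $W$ contributes nothing, because $\bar z=2-z$ on the line and $(J^*-2I+zI)^{-1}$ is analytic on the half-plane. The case $\phi=1$ follows by taking $\phi(z)=t/(t+z)$ and letting $t\to\infty$. Consequently, $Uv=W(\cdot)^{1/2}v$ is an isometry into $L^2(d\omega)$, and $\phi(J)=U^*\phi(1+\mathrm i\,\cdot)U$. In particular, $|\phi(J)|\le\sup_\omega|\phi(1+\mathrm i\omega)|$.

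On the line $\operatorname{Re}z=1$, put $\theta=4\alpha/|\alpha+z|^2\le1/\Lambda$. Then
$$|S(z)|=\theta,\qquad |T(z)|=1-\theta,\qquad |z|^{-1}\le\sqrt{\Lambda\theta},\qquad |z|\le2\sqrt{\alpha/\theta}.$$
For $0<b\le3/2$, we have $\theta^b(1-\theta)^j\le C(\Lambda+j)^{-b}$. This proves (8), and also
$$|T^jS|\le|J|\,|T^jSJ^{-1}|\le\frac{C\kappa\sqrt\Lambda}{(\Lambda+j)^{3/2}},\qquad |(I-T)T^jS|\le\frac{C\sqrt\alpha}{(\Lambda+j)^{3/2}}.$$
The geometric mean of the two bounds for $|T^jS|$ sums to at most $C\sqrt\kappa$, which gives the first part of (9). The second follows from $\mathcal L\Delta_1v=Sv-(I-T)\mathcal Lv$, since $1/\Lambda+\sqrt{\alpha/\Lambda}\le6\alpha/(1+\alpha)$.

For (10), we use a duality argument of Fefferman–Stein type [16]. The weights $\theta(1-\theta)^j$, $j\ge0$, are nonincreasing and have sum one. By the Cauchy–Schwarz inequality,
$$|(\mathcal L^*v)_i|^2\le\int_{\mathbb R}\sum_{j\ge0}\theta(1-\theta)^j\,|(Uv_{i+1+j})(\omega)|^2\,d\omega .$$
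Hence, for every nonnegative sequence $w$,
$$\sum_iw_i|(\mathcal L^*v)_i|^2\le\sum_i|v_i|^2\sup_{h\ge1}\frac1h\sum_{j=1}^hw_{i-j}.$$
The discrete Hardy–Littlewood maximal operator is bounded on $\ell^b$ for $b>1$. Let $q'=q/(q-1)$, and take the supremum over the unit ball of $\ell^b$ with $b$ conjugate to $q'/2$. We obtain $\|\mathcal L^*v\|_{q'}\le C\|v\|_{q'}$, which is (10). $\square$

## 3. The Newton-PGSS Method

*The Newton-PGSS Method* [5]. Choose $x_0$ and positive integers $l_k$. For $k=0,1,\dots$, put $G_k=F'(x_k)$, perform $l_k$ steps of (4) for $G_kd=-F(x_k)$, and add the result to $x_k$. With $M_k=M(G_k)$, this reads
$$x_{k+1}=x_k+d_k,\qquad d_k=-(I-M_k^{l_k})G_k^{-1}F(x_k). \tag{11}$$

Fix $\eta\in[1/2,1)$. We call the inner counts *admissible* if, for each $k$,
$$l_k\text{ is even}\qquad\text{or}\qquad\|M_k^{l_k}\|\le\eta. \tag{12}$$
In particular, $l_k\equiv2$ is always admissible.

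*Remark 1.* The hypothesis $\|M(G)\|<1$ of [5] cannot hold in the Euclidean norm, before or after scaling. Indeed, $M(G)$ maps $(Bw/\alpha,w)$ to $(-Bw/\alpha,w)$, and these vectors have equal length. We do not use this hypothesis.

Two inner steps multiply the linear residual by $T(G_k)$. A succession of outer steps with even counts is therefore described by a recursion
$$f_{j+1}=T(J+E_j)f_j+\rho_j,\qquad |E_j|\le\varepsilon\le\tfrac12,\qquad j\in\mathbb Z. \tag{13}$$
Here $\rho$ is finitely supported, and $f_j=0$ for all sufficiently negative $j$. Put
$$Q=\|\rho\|_1,\qquad y_j=R(J+E_j)f_j,\qquad s_j=-S(J+E_j)f_j,\qquad v_j=E_jy_j .$$
By (7), these sequences decay geometrically, so all their $\ell^q$ norms are finite. Products of sequences are taken termwise.

**Lemma 4.** *For the recursion (13),*
$$\Delta_1f=(J+E)s+\rho,\qquad y=R(f-v), \tag{14}$$
$$f_{j+1}=Tf_j+JSv_j+\alpha RE_js_j+\rho_j, \tag{15}$$
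$$(I+RE)s=-\mathcal L(\rho-\Delta_1v+\alpha REs). \tag{16}$$
*For $1\le b\le2$,*
$$\|y\|_b\le CQ\,\kappa^{2/b-1}\frac{\Lambda^{1/b}}{1+\alpha}. \tag{17}$$

*Proof.* The identities (14) follow from the definitions. From $(\alpha I+J+E)s=-4\alpha y$ we get $(I+RE)s=-S(f-v)$. Substituting this in (14) and using $I-JR=\alpha R$ gives (15). Since $JS=I-T$, equation (15) can be written as
$$(f-v)_{j+1}=T(f-v)_j+\rho_j-\Delta_1v_j+\alpha RE_js_j,$$
and (16) follows.

Let $\delta_j=|f_j|-|T(J+E_j)f_j|\ge0$. Then $|f_j|\le Q$ and $\sum_j\delta_j\le Q$. By (6),
$$2\alpha|y_j|^2\le\delta_j|f_j|\le\delta_jQ^{b-1}\bigl((\alpha+31\kappa)|y_j|\bigr)^{2-b}.$$
Thus $2\alpha\|y\|_b^b\le Q^b(\alpha+31\kappa)^{2-b}$. Now use $\alpha+31\kappa\le31\kappa(1+\alpha)$. $\square$

Both convergence proofs end with the same argument. Set
$$\tau=\frac{1-\eta}{6},\qquad \lambda=\frac{1+\eta}{2},\qquad N=\Bigl\lceil\frac{41(\alpha+\|J\|)^2}{\alpha\nu}\Bigr\rceil. \tag{18}$$
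The normalization does not affect $N$. Divide the outer steps into consecutive *stages*. A stage ends after its first step with an odd count, or after $N$ steps, whichever comes first. In a stage starting at $k_0$, write $\Pi_k=M_{k-1}^{l_{k-1}}\cdots M_{k_0}^{l_{k_0}}$.

**Lemma 5.** *Let $|F'(x)-J|\le1$ on a ball $\mathbb B$ containing $x_0$, and let $u_k$ be a vector associated with $x_k$. Suppose that, whenever a stage starts with $x_0,\dots,x_{k_0}\in\mathbb B$ and $\|u_{k_0}\|\le\|u_0\|$, its iterates remain in $\mathbb B$ and satisfy*

*(a) $\|u_k-\Pi_ku_{k_0}\|\le\tau\|u_{k_0}\|$ if $l_{k_0},\dots,l_{k-1}$ are even;*

*(b) $\|u_{k+1}\|\le(\eta+\tau)\|u_k\|$ if $l_k$ is odd.*

*Then all iterates lie in $\mathbb B$, and $\|u_k\|\le2\lambda^{\lfloor k/N\rfloor}\|u_0\|$.*

*Proof.* Since $\|\Pi_k\|\le1$, condition (a) gives $\|u_k\|\le(1+\tau)\|u_{k_0}\|$. We have $N\ge(\alpha+31\kappa)^2/(2\alpha)$. Hence, after $N$ even steps, (7) gives $\|\Pi_k\|\le\sqrt6\,e^{-2}<1/2$. A complete stage therefore multiplies $\|u\|$ by at most
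$$\max\{\tfrac12+\tau,\ (\eta+\tau)(1+\tau)\}\le\eta+3\tau=\lambda.$$
Induction over the stages completes the proof. $\square$

## 4. Local Convergence of the Newton-PGSS Method

Let $\mathbb B(x,r)$ denote the closed Euclidean ball. In this section, $J=F'(x_*)$.

**Assumption 1.** We have $F(x_*)=0$, $\mathbb B(x_*,2r)\subset\mathbb D$, and, for some $p\in(0,1]$,
$$\|F'(x)-F'(x_*)\|\le K\|x-x_*\|^p,\qquad x\in\mathbb B(x_*,2r).$$

The blockwise conditions of [5, Assumption 1] give this inequality with $K=K_a+K_b$.

**Lemma 6.** *There are absolute constants $c_0,C>0$ such that, if $\varepsilon\sqrt\kappa\le c_0$ in (13), then $\|s\|_1\le C\sqrt\kappa\,Q$.*

*Proof.* By (17), $\|v\|_1\le C\varepsilon\kappa Q(1+\alpha)/\alpha$. Since $|RE_j|\le1/2$, equations (16) and (9) give
$$\|s\|_1\le C\sqrt\kappa\,Q+C\varepsilon\kappa Q+C\varepsilon\sqrt\kappa\,\|s\|_1 .$$
For small $c_0$, the last term can be absorbed. $\square$

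Lemmas 3, 4, and 6 use only the properties (5) of $J$, so they also hold for $J^*$.

**Theorem 1.** *There is a constant $c>0$, depending only on $\eta$, with the following property. Let Assumption 1 hold with*
$$Kr^p\le c\,\nu\,\kappa^{-1/2}. \tag{19}$$
*Then, for every $x_0\in\mathbb B(x_*,r)$, every $\alpha>0$, and all admissible inner counts, the Newton-PGSS iterates are well defined and*
$$\|x_k-x_*\|\le2\lambda^{\lfloor k/N\rfloor}\|x_0-x_*\|.$$

*Proof.* After normalization, $|F'(x)-J|\le\varepsilon:=60c\kappa^{-1/2}$ on $\mathbb B=\mathbb B(x_*,2r)$. We apply Lemma 5 to $e_k=x_k-x_*$. As long as the iterates lie in $\mathbb B$, the vector $w_k=F(x_k)-G_ke_k$ satisfies $|w_k|\le2\varepsilon|e_k|$, and
$$e_{k+1}=M_k^{l_k}e_k-(I-M_k^{l_k})G_k^{-1}w_k. \tag{20}$$
If $l_k$ is odd, then (12) gives $\|e_{k+1}\|\le(\eta+C\varepsilon)\|e_k\|$. For small $c$, this proves (b), and $x_{k+1}\in\mathbb B$.

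Suppose now that $l_{k_0},\dots,l_{k-1}$ are even. List the pairs $(G_i,w_i)$, $k_0\le i<k$, in order, repeating each one $l_i/2$ times. Call the resulting list $(G^{(i)},w^{(i)})$, $0\le i<t$. For even $l$, we have $(I-M(G)^l)G^{-1}=\sum_{0\le i<l/2}T(G)^iS(G)$. Hence (20) yields
$$e_k-\Pi_ke_{k_0}=-\sum_{i=0}^{t-1}T(G^{(t-1)})\cdots T(G^{(i+1)})S(G^{(i)})w^{(i)} .$$

Let $|\phi|=1$. Consider (13) for $J^*$, with $J^*+E_j=(G^{(t-1-j)})^*$ for $0\le j<t$ and $E_j=0$ otherwise. Let $\rho_{-1}=\phi$ be the only nonzero term of $\rho$. Then
$$\langle e_k-\Pi_ke_{k_0},\phi\rangle=\sum_{j=0}^{t-1}\langle w^{(t-1-j)},s_j\rangle .$$
Lemma 6 and the equivalence of the two norms give, for small $c$,
$$\|e_k-\Pi_ke_{k_0}\|\le C\varepsilon\sqrt\kappa\max_{k_0\le i<k}\|e_i\|\le\frac\tau2\max_{k_0\le i<k}\|e_i\|.$$
By induction on $k$, we have $\|e_k\|\le2\|e_{k_0}\|\le2r$, and (a) holds. $\square$

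## 5. Semilocal Convergence of the Newton-PGSS Method

In this section, $J=F'(x_0)$, and no solution is assumed to exist.

**Assumption 2.** The ball $\mathbb B=\mathbb B(x_0,8\|F(x_0)\|/\nu)$ lies in $\mathbb D$, and, for some $p\in(0,1]$,
$$\|F'(x)-F'(x')\|\le K\|x-x'\|^p,\qquad x,x'\in\mathbb B .$$

The linearization error in step $k$ is at most $K\|d_k\|^{1+p}$. It can exceed the decrease of the linear residual in that step, so we estimate its sum over many steps. For a sequence $u$, define its $q$-variation by
$$V_q(u)=\sup_{j_0<\dots<j_t}\Bigl(\sum_{i<t}|u_{j_{i+1}}-u_{j_i}|^q\Bigr)^{1/q}.$$
In the next two lemmas,
$$0<p\le\tfrac13,\qquad q=1+p,\qquad \Gamma=\kappa^{(1-3p)/q},\qquad \psi(h)=\Lambda^{p/q}h^{(1-p)/q}.$$
The first lemma is a discrete form of the classical embedding of the Besov space $B^{1/q}_{q,1}$ into the functions of bounded $q$-variation; see [17].

**Lemma 7.** *Let $u$ be indexed by $\mathbb Z$ or by the nonnegative integers. Suppose that $\|\Delta_1u\|_q\le X\Lambda^{-p/q}$ and that $\|\Delta_hu\|_q\le X\psi(h)$ for all integers $h\ge\Lambda$. Then $V_q(u)\le CX$.*

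*Proof.* Fix $j_0<\dots<j_t$, and choose $I$ with $2^I>j_t-j_0$. For an offset $o\in\{0,\dots,2^I-1\}$, consider the dyadic intervals $[o+a2^i,o+(a+1)2^i]$, $0\le i\le I$, with endpoints in the index set. Each interval of the partition is a union of nonoverlapping dyadic intervals, at most two of each length. By Minkowski's inequality, the $\ell^q$ norm of the increments over the partition is at most
$$2\sum_{i=0}^I\Bigl(\sum_a|\Delta_{2^i}u_{o+a2^i}|^q\Bigr)^{1/q}.$$
Averaging over $o$ and applying Jensen's inequality gives $V_q(u)\le2\sum_{i\ge0}2^{-i/q}\|\Delta_{2^i}u\|_q$. The hypotheses, together with $\|\Delta_hu\|_q\le h\|\Delta_1u\|_q$, imply
$$h^{-1/q}\|\Delta_hu\|_q\le X\min\{h/\Lambda,\Lambda/h\}^{p/q}.$$
Summing over $h=2^i$ proves the lemma. $\square$

**Lemma 8.** *There is $\varepsilon_p>0$, depending only on $p$, such that for $\varepsilon\le\varepsilon_p$ the solution of (13) satisfies*
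$$V_q(J^{-1}f)\le CX,\qquad X:=Q\bigl(1+\Gamma\,V_{q/p}(E)\bigr).$$

*Proof.* Put $g=J^{-1}f$. By (15),
$$g=g^0+\mathcal L(v+w),\qquad g^0_j=\sum_{i<j}T^{j-1-i}J^{-1}\rho_i,\qquad w=\tfrac14(I+\alpha J^{-1})Es. \tag{21}$$

*Step 1: the unperturbed part.* For $|\phi|=1$, let $u_j=T^jJ^{-1}\phi$ for $j\ge0$ and $u_j=0$ for $j<0$. For $j\ge0$, we have $\Delta_1u_j=-T^jS\phi$, and (8) gives $\sum_{j\ge0}|T^jS|^q\le C\Lambda^{-p}$.

Let $h\ge\Lambda$ and $j_*=h^2/\Lambda\ge h$. Use the second bound in (8) for $j\le j_*$, and use $|\Delta_hu_j|\le Ch/(\Lambda+j)$ for $j>j_*$. This gives
$$\|\Delta_hu\|_q^q\le C\Lambda^{q/2}j_*^{1-q/2}+Ch^qj_*^{1-q}\le C\psi(h)^q .$$
Lemma 7 on the half-line, together with $|u_0|\le1$, shows that $V_q(u)\le C$ on $\mathbb Z$. By superposition,
$$V_q(g^0)\le CQ,\qquad \|\mathcal L\rho\|_q\le CQ\Lambda^{-p/q},\qquad \|\Delta_hg^0\|_q\le CQ\psi(h)\quad(h\ge\Lambda). \tag{22}$$

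*Step 2: differences of $v$.* By (14),
$$\Delta_hv_j=(\Delta_hE_j)y_j+E_{j+h}R(\Delta_hf_j-\Delta_hv_j).$$
Splitting $\mathbb Z$ into residue classes modulo $h$ shows that $\|\Delta_hE\|_{q/p}\le h^{p/q}V_{q/p}(E)$. Put $b=(1+p)/(1-p)$. Then $1/q=p/q+1/b$ and $\kappa^{2/b-1}=\Gamma$. The restriction $p\le1/3$ is exactly the condition $b\le2$. Hölder's inequality and (17) therefore give
$$\|\Delta_hv\|_q\le CX\,\frac{h^{p/q}\Lambda^{(1-p)/q}}{1+\alpha}+2\varepsilon\|R\Delta_hf\|_q. \tag{23}$$

*Step 3: the increments $s_j$.* Let $h_0=\lceil1/\alpha\rceil$. Then
$$h_0\le\frac{1+\alpha}{\alpha}\le4\Lambda,\qquad h_0(1+\alpha)\ge2\Lambda .$$
By (14), $\|R\Delta_hf\|_q\le2h\|s\|_q+h^{1/q}Q/(1+\alpha)$. Thus (23) implies
$$h_0^{-1}\max_{1\le h\le h_0}\|\Delta_hv\|_q\le CX\Lambda^{-p/q}+4\varepsilon\|s\|_q .$$
Let $\bar v_j=h_0^{-1}\sum_{0\le i<h_0}v_{j+i}$. Then $\Delta_1\bar v=h_0^{-1}\Delta_{h_0}v$ and $\|v-\bar v\|_q\le\max_{1\le h\le h_0}\|\Delta_hv\|_q$. Apply (10) to $\Delta_1\bar v$, and the second part of (9) to $v-\bar v$. We obtain
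$$\|\mathcal L\Delta_1v\|_q\le CX\Lambda^{-p/q}+C\varepsilon\|s\|_q .$$
Now (16), (10), and (22) give $\|s\|_q\le CX\Lambda^{-p/q}+C\varepsilon\|s\|_q$. For small $\varepsilon_p$, it follows that
$$\|s\|_q\le CX\Lambda^{-p/q}. \tag{24}$$

*Step 4: the perturbed part.* Let $h\ge\Lambda$. Since $1+\alpha\le4\Lambda$, inequality (24) gives $\|w\|_q\le CX\Lambda^{1/q}\le CX\psi(h)$. Also $h^{p/q}\Lambda^{(1-p)/q}\le\psi(h)$ and $|R\Delta_hf_j|=|RJ\Delta_hg_j|\le|\Delta_hg_j|$. Hence (21)–(23) and (10) yield
$$\|\Delta_hg\|_q\le CX\psi(h)+C\varepsilon\|\Delta_hg\|_q .$$
Absorbing the last term and using (22), we find $\|\Delta_h(g-g^0)\|_q\le CX\psi(h)$. Finally,
$$\Delta_1(g-g^0)=J^{-1}(J+E)s+\mathcal L\rho$$
has $\ell^q$ norm at most $CX\Lambda^{-p/q}$. Lemma 7 gives $V_q(g-g^0)\le CX$, and (22) completes the proof. $\square$

**Theorem 2.** *There is a constant $c>0$, depending only on $\eta$ and $\min\{p,1/3\}$, with the following property. Let Assumption 2 hold with*
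$$\mathcal H:=\frac{K\|F(x_0)\|^p}{\nu^{1+p}}\le\begin{cases}c,&1/3\le p\le1,\\ c\,\kappa^{-(1-3p)/2},&0<p<1/3.\end{cases} \tag{25}$$
*Then (1) has exactly one solution $x_*$ in $\mathbb B$. For every $\alpha>0$ and all admissible inner counts, the Newton-PGSS iterates remain in $\mathbb B$ and satisfy*
$$\frac{11}{12}\,\nu\,\|x_k-x_*\|\le\|F(x_k)\|\le2\lambda^{\lfloor k/N\rfloor}\|F(x_0)\|.$$

*Proof.* We may assume that $F(x_0)\ne0$. Normalize $\nu=12$, and then rescale $x$ and $F$ by a common factor so that $\|F(x_0)\|=1$. The quantities $\mathcal H$, $\kappa$, and $N$ are unchanged, and $\mathbb B$ now has radius $2/3$. On this ball, a Hölder condition with $p>1/3$ implies one with exponent $1/3$ and at most twice the constant. We may therefore assume that $p\le1/3$.

With $K_1=C\mathcal H$, both $\|F'(x)-F'(x')\|$ and $|F'(x)-F'(x')|$ are at most $K_1\|x-x'\|^p$ on $\mathbb B$. By (25),
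$$K_1^2\le K_1^2\Gamma^q\le Cc^2. \tag{26}$$
Choose $c$ so that $K_1\le\min\{\varepsilon_p,\tau\}$. On $\mathbb B$, both norms of $F'(x)-J$ are at most $K_1$. Since $\sigma_{\min}(J)\ge12$, we have $\|F'(x)^{-1}\|\le1/11$ there, and
$$11\|x-x'\|\le\|F(x)-F(x')\|,\qquad |x-x'|\le2\,|J^{-1}(F(x)-F(x'))|. \tag{27}$$

Suppose that $x_0,\dots,x_k\in\mathbb B$ and $\|F(x_k)\|\le2$. Then $\|x_k-x_0\|\le3/11$ and $\|d_k\|\le2\|F(x_k)\|/11\le4/11$, so $x_{k+1}\in\mathbb B$. The remainder $\mathcal R_k=F(x_{k+1})-F(x_k)-G_kd_k$ satisfies
$$F(x_{k+1})=M_k^{l_k}F(x_k)+\mathcal R_k,\qquad \|\mathcal R_k\|\le2K_1\|d_k\|\le K_1\|F(x_k)\|. \tag{28}$$

We apply Lemma 5 with $u_k=F(x_k)$. Let a stage start at $k_0$ with $a=\|F(x_{k_0})\|\le1$. The case $a=0$ is trivial. We claim that
$$\sum_{k_0\le i<k}\|\mathcal R_i\|\le\tau a\qquad\text{if }l_{k_0},\dots,l_{k-1}\text{ are even}. \tag{29}$$
By (28), this implies (a) and $\|F(x_k)\|\le2a$. The next iterate then lies in $\mathbb B$, and (b) follows from (28) and (12).

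We prove (29) by induction on $k$. Assume that it holds for $k$ and that $l_k$ is even. Then $x_{k+1}\in\mathbb B$ and $\|\mathcal R_k\|\le a$. Set $t_{k_0}=0$ and $t_{i+1}=t_i+l_i/2$ for $k_0\le i\le k$. In (13), take
$$J+E_j=G_i\quad(t_i\le j<t_{i+1}),\qquad \rho_{-1}=F(x_{k_0}),\qquad \rho_{t_{i+1}-1}=\mathcal R_i .$$
Extend $E$ by constants in both directions, and set all other $\rho_j$ to zero. Then $f_{t_i}=F(x_i)$ and $Q\le3\sqrt6\,a$.

Let $V$ be the $q$-variation of $x_{k_0},\dots,x_{k+1}$. The Hölder condition gives $V_{q/p}(E)\le K_1V^p$ and $\sum_{i=k_0}^k\|\mathcal R_i\|\le K_1V^q$. With Section 6 in view, we use only the weaker bounds
$$V_{q/p}(E)\le K_1(2+V^p),\qquad \sum_{i=k_0}^k\|\mathcal R_i\|\le K_1a+K_1(2V)^q. \tag{30}$$
By (27) and Lemma 8,
$$V\le Ca\,(1+\Gamma K_1+\Gamma K_1V^p).$$
Since $V^p\le(V/a)^p$, Young's inequality gives $V\le Ca\bigl(1+(\Gamma K_1)^{1/(1-p)}\bigr)$. Insert this in (30), and use $a^q\le a$ and $1+q/(1-p)=2/(1-p)$:
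$$\sum_{i=k_0}^k\|\mathcal R_i\|\le Ca\Bigl(K_1+(K_1^2\Gamma^q)^{1/(1-p)}\Bigr).$$
By (26), the right side is at most $\tau a$ for small $c$. This proves (29).

Lemma 5 now gives the residual estimate. By (27), the iterates form a Cauchy sequence, its limit is the only zero of $F$ in $\mathbb B$, and the error estimate holds. $\square$

## 6. The Modified Newton-PGSS Method and Its Convergence

The modified method of [5] uses each Jacobian for two successive corrections. If all corrections are numbered consecutively, it is the iteration (11) with
$$G_{2i}=G_{2i+1}=F'(x_{2i}),\qquad i=0,1,\dots. \tag{31}$$

**Theorem 3.** *Theorems 1 and 2 hold for the modified method (11), (31), under the same assumptions and for inner counts satisfying (12).*

*Proof.* Apart from (30), the proofs of Lemma 5 and Theorems 1 and 2 use only that $G_k$ is the Jacobian at one of the points $x_0,\dots,x_k$. It remains to verify (30).

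For $k_0<i\le k$, the matrices $G_i$ are evaluated along a subsequence of $x_{k_0},\dots,x_k$, with repetitions. Their $(q/p)$-variation is thus at most $K_1V^p$. Including $G_{k_0}$ adds at most $2K_1$, which proves the first bound. By (28), $\|\mathcal R_{k_0}\|\le K_1a$. For $i>k_0$,
$$\|\mathcal R_i\|\le K_1(|d_{i-1}|+|d_i|)^p|d_i|\le K_1(|d_{i-1}|+|d_i|)^q .$$
Minkowski's inequality gives the second bound. $\square$

## 7. Examples and Optimality

The following examples are exact. In each of them, $F$ is smooth and has the form (2) on the whole space, $\alpha=\beta$, and the method is the unmodified Newton-PGSS method.

**Theorem 4.** *Let $p\in(0,1]$.*

*(i) There are absolute constants $C_0$ and $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, each of Theorems 1 and 2 fails for some problem with this value of $\kappa$ if $c$ is replaced by $C_0$. The iterates fail to converge with $l_k\equiv2$.*

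*(ii) There is a single map $F$, with a unique zero, for which the following holds. For every odd $l$, every neighborhood of the zero contains a point that has period two for $l_k\equiv l$ and some $\alpha>0$.*

*(iii) If $\nu$ is replaced by $\|J^{-1}\|^{-1}$, also in the definition of $\kappa$, then Theorems 1 and 2 fail for every $c>0$.*

*Proof.* In each case, we construct a map $f$ with $f(0)=0$ whose Jacobian has a uniformly positive definite symmetric part. We then put
$$F(x,u,w)=(f(x),\ u+bw,\ -bu),\qquad u,w\in\mathbb R,\quad b\ge1 .$$
This map has the form (2) with $m=1$. If $u=w=0$ initially, these components remain zero. By Lemma 1, the added $2\times2$ block has distance to instability at least $1/9$. This distance is at most $1/2$, the real part of the eigenvalues of the block.

(i) Write $x=(\xi,\zeta)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, and take $\alpha=1$. For large $\omega$, put
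$$z=1+\mathrm i\omega,\qquad \epsilon=\omega^{-1/2},\qquad J_0x=(\xi,z\zeta),\qquad x_0=(\epsilon,1).$$
Write $T(z)=(1-\theta)e^{\mathrm i\varphi}$, where $\theta=4/|1+z|^2$, and define
$$y=\Bigl(\epsilon,\frac z{1+z}\Bigr),\qquad s=(-2\epsilon,\ e^{\mathrm i\varphi}-1).$$
Since $|e^{\mathrm i\varphi}-1|\le(1+|z|)\theta=O(\epsilon^2)$, we have $y\to(0,1)$ and $s/\epsilon\to(-2,0)$ as $\omega\to\infty$. Hence, for all $\omega$ above an absolute constant $\omega_0$, the conditions
$$Ey=(-\epsilon,0),\qquad Es=(0,-(1+z)\theta e^{\mathrm i\varphi}),\qquad E(0,\mathrm i)=0$$
define a real linear map $E$. Because $|1+z|\theta\le4\epsilon^2$, it satisfies $\|E\|\le C\epsilon$. Direct substitution gives
$$(I+J_0+E)y=J_0x_0,\qquad (I+J_0+E)s=-4y. \tag{32}$$

Let $O_t(\xi,\zeta)=(\xi,e^{\mathrm it}\zeta)$ and $\Sigma(\xi,\zeta)=(-\xi,\zeta)$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[1/2,\infty)$. For $x=(\xi,\varrho e^{\mathrm it})$ with $\xi,\varrho\ge0$, put
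$$\Phi(x)=\chi(\|a\|/\epsilon)\,O_tEa,\qquad a=(\xi-\epsilon,\varrho-1).$$
Extend $\Phi$ by $\Phi(\Sigma x)=\Sigma\Phi(x)$. It vanishes for $|\xi|\le\epsilon/2$ and for $|\zeta|\le1/2$, so it is smooth. Moreover,
$$\Phi(x_0)=0,\qquad \Phi'(x_0)=E,\qquad \|\Phi'\|\le C\epsilon,\qquad \|\Phi''\|\le C .$$
The second identity uses $E(0,\mathrm i)=0$.

Let $f(x)=J_0x+\Phi(x)$. For large $\omega_0$, the symmetric part of $f'$ is at least $I/2$ everywhere. By (32), two inner steps at $x_0$ produce the correction $-4(I+J_0+E)^{-2}J_0x_0=s$. Thus $x_1=\Sigma O_\varphi x_0$. The map $f$ commutes with the orthogonal maps $\Sigma$ and $O_t$, and so does the iteration. Consequently,
$$x_k=((-1)^k\epsilon,\ e^{\mathrm ik\varphi}),$$
which does not converge.

At the origin and at $x_0$, the Jacobian of $F$ has $1/9\le\nu\le1/2$. Since $\Phi$ vanishes for $\|x\|\le1/2$, Assumption 1 holds with $r=\|x_0\|\le2$ and $K\le C\epsilon$. The bounds on $\Phi'$ and $\Phi''$ give Assumption 2 with $K\le C\epsilon^{1-p}$, and $\|f(x_0)\|\le2\omega$. In the two settings, respectively,
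$$\frac{Kr^p}{\nu}\le C\omega^{-1/2},\qquad \mathcal H\le C\omega^{-(1-3p)/2},$$
with absolute constants.

For $b=1$ and large $\omega_0$, we have $\kappa\le10\omega$. By continuity, increasing $b$ produces any prescribed $\kappa\ge10\omega$. Put $\kappa_0=10\omega_0$. Take $\omega=\kappa/10$ for Theorem 1, and also for Theorem 2 when $p<1/3$. Take $\omega=\omega_0$ for Theorem 2 when $p\ge1/3$. This proves (i).

(ii) Take $b=1$ and $f(x)=x+\frac12\sin x$. For $0<x_0\le\pi/2$, the number $t=x_0f'(x_0)/f(x_0)$ lies in $(0,1)$. Since $l$ is odd, there is an $\alpha>0$ with
$$\Bigl(\frac{\alpha-f'(x_0)}{\alpha+f'(x_0)}\Bigr)^l=1-2t .$$
Then (11) gives $x_1=-x_0$. Since $f$ is odd, $x_2=x_0$.

(iii) Take $b=\alpha=1$ and $l_k\equiv2$. Choose $\chi$ as above with, in addition, $|t\chi'(t)|\le1/4$; this is possible because $\int_0^{1/2}dt/t=\infty$. For $0<\mu\le1$, put $z=(1+\mu+\mathrm i)^2/2$ and $E=\mu+\mathrm i-z$, so that $|E|\le2\mu$. On $\mathbb C\cong\mathbb R^2$, define
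$$f(\zeta)=z\zeta+E\sum_{\pm}\chi(|\zeta\mp1|)(\zeta\mp1).$$
Both $z$ and $z+E$ have real part at least $\mu$, and the term of $f'$ containing $\chi'$ has norm at most $\mu/2$. Thus the symmetric part of $f'$ is at least $\mu I/2$.

At $\zeta=1$, the correction is $-4z/(1+\mu+\mathrm i)^2=-2$. Since $f$ is odd, the iterates alternate between $1$ and $-1$. As $\mu\to0$, the Hölder constant of $f'$ is $O(\mu)$. Meanwhile $|f(1)|$ remains bounded, as do the norms of the Jacobians and their inverses at $0$ and $1$. This proves (iii). $\square$

## 8. Conclusions

For a fixed ratio of the shifts and even inner counts, the Newton-PGSS method and its modified version converge on regions that are independent of the size of the shifts and of the counts. For Newton-PGSS, the local condition (19) and the semilocal condition (25) have the optimal worst-case order. The norm of the Jacobian can be removed from the semilocal condition exactly when $p\ge1/3$. Fixed odd counts admit no such theorem, and the distance to instability cannot be replaced by the smallest singular value. We have not determined the best numerical constants, and we have not treated shifts that change during the iteration.
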